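\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand\mypar[1]{\medskip\noindent\textbf{#1}}
\newcommand{\hL}{h_{\mathrm{L}}}
\newcommand{\hR}{h_{\mathrm{R}}}
\newcommand{\hmax}{h_{\max}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the convergence rate of\\ relatively inexact gradient descent\\ on smooth convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constant-stepsize gradient descent on a smooth convex function when each gradient is known only up to a fixed fraction of its norm. Vernimmen and Glineur bounded the smallest gradient norm over $N$ iterations by a rate with three stepsize regimes. Their proof treats the regimes separately, two of them by computer algebra. We give a short proof by hand, with the same constants and on the whole range of stepsizes and inexactness levels. The Cauchy--Schwarz inequality yields one decrease inequality, valid whenever the step lies in a suitable ball. Applied to the ball of admissible steps, it gives the intermediate regime. Applied to a larger ball, it gives the other two.
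\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem setup}

The problem of interest is
\[
\min_{x\in\mathbb{R}^n} f(x),
\]
where $f$ is convex and $L$-smooth, meaning that it is differentiable with an $L$-Lipschitz gradient. The constant $L>0$ is known, and the minimum is attained at some point $x_\ast$.

\subsection{Relative inexactness and worst-case analysis}

\mypar{The error model.}
Rounding or compressing a gradient typically creates an error that scales with the gradient itself. The relative model describes this by giving the method a vector $d$ with $\|d-\nabla f(x)\|\le\delta\|\nabla f(x)\|$, for a fixed $\delta<1$. No assumption is made on the direction of the error.

\mypar{Previous work.}
Many sharp rates for first-order methods come from the Performance Estimation Problem (PEP) framework \cite{DT,THG}. De Klerk, Glineur and Taylor \cite{dKGT} applied it to relative errors on strongly convex functions. For exact gradients on convex functions, tight gradient-norm rates follow from the elementary analysis of Teboulle and Vaisbourd \cite{TV} for stepsizes up to $\frac{3}{2L}$, and from the work of Rotaru, Glineur and Patrinos \cite{RGP} for all stepsizes below $\frac2L$.

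Relative errors on convex functions were studied by Vernimmen and Glineur \cite{VGconf,VG}, and Theorem~\ref{thm:main} below is the main result of \cite{VG}. Their proof combines three inequalities with unknown multipliers, reduces the resulting $3\times3$ matrix by a Schur complement, and determines the multipliers regime by regime. In the two outer regimes, this means maximizing rational functions under constraints with radicals, which is done by computer algebra.

Zhao \cite{Zhao} later showed that the one-step bound is attained in the intermediate regime, and reproved the upper bound in that regime. This is the closest work to ours. It consists of a sum-of-squares identity \cite[Lemma~4.2]{Zhao} and a longer study of a cubic \cite[Lemma~3.1]{Zhao}. The latter supplies the signs of the multipliers, as well as bounds needed for the extremal example, by parametrizing the upper stepsize threshold and treating $h<1$, $h=1$ and $h>1$ in turn. The outer regimes are not covered by that certificate.

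\subsection{Contributions}

We give one elementary argument for all three regimes of the following method.

\begin{algorithm}[H]
\caption{Relatively inexact gradient descent}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} a point $x_0$, a normalized stepsize $h\ge0$, an inexactness level $\delta$
\For{$k=0,\dots,N-1$}
\State Receive any $d_k$ with $\|d_k-\nabla f(x_k)\|\le\delta\|\nabla f(x_k)\|$
\State $x_{k+1}\gets x_k-\frac hL d_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\mypar{Main theorem.}
The regimes are delimited by the stepsizes
\[
\hL=\frac{3}{2(1+\delta)},\qquad
\hR=\frac{3\delta+2-\sqrt{4-3\delta^2}}{2\delta(1+\delta)},\qquad
\hmax=\frac{2}{1+\delta}.
\]

\begin{theorem}[{\cite[Theorem 3.1]{VG}}]\label{thm:main}
Let $f$ be convex and $L$-smooth with a minimizer $x_\ast$, and let $\delta\in(0,1)$, $h\in[0,\hmax]$ and $N\ge1$. Every run of Algorithm~\ref{algo} satisfies
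\[
\frac1L\min_{1\le k\le N}\|\nabla f(x_k)\|^2\le\tilde C_N(h,\delta)\,\bigl(f(x_0)-f(x_\ast)\bigr),
\]
where
\[
\tilde C_N(h,\delta)=
\begin{cases}
\dfrac{1}{Nh(1-\delta)+\frac12} & \text{if } 0\le h<\hL,\\[3ex]
\dfrac{2\tilde\lambda}{N\bigl(h\tilde\lambda^2+2(h-1)\tilde\lambda+h-1\bigr)+\tilde\lambda} & \text{if } \hL\le h\le\hR,\\[3ex]
\dfrac{2}{N\bigl(1-h(1+\delta)\bigr)^{-2}-(N-1)} & \text{if } \hR<h\le\hmax,
\end{cases}
\]
and $\tilde\lambda$ is the largest real root of the cubic in Definition~\ref{def:lambda}. The function $\tilde C_N$ is continuous.
\end{theorem}

\mypar{What makes the proof shorter.}
For $L=1$, the step $hd_0$ lies in the ball whose diameter joins $h(1-\delta)\nabla f(x_0)$ to $h(1+\delta)\nabla f(x_0)$. We use three observations.
\begin{enumerate}
\item The step enters the analysis through a single inner product, which Cauchy--Schwarz bounds. No multiplier has to be found for the error constraint, and what remains is a square in two real numbers.
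\item The ball may be enlarged. The outer regimes then follow by substitution from the same inequality as the intermediate one, and need no certificates of their own.
\item One factorization, \eqref{eq:factor} below, provides both enlarged balls and both thresholds $\hL$ and $\hR$. It also locates the root of the cubic by a sign check that is uniform over the intermediate regime.
\end{enumerate}

\mypar{What is taken from earlier work.}
Our weights on the two interpolation inequalities are those of \cite{VG} in every regime, up to scaling. The variable $z=\lambda/(1+\lambda)$, the cubic in $z$ with its product form, and the vector $g_1-zg_0$ all appear in \cite{Zhao}. So does the function $1+z^2/(1-z)$, which is used there to parametrize $\hR$. When the ball is not enlarged, Lemma~\ref{lem:ball} gives the inequality certified by \cite[Lemma~4.2]{Zhao}. No result of these two papers is assumed in our proof.

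\subsection{Interpolation inequality}

We rely on one textbook fact \cite[Theorem~2.1.5]{Nesterov}: if $f$ is convex and $L$-smooth, then for all $x,y\in\mathbb{R}^n$,
\begin{equation}\label{eq:int}\tag{INT}
f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2 .
\end{equation}
Dividing $f$ and every $d_k$ by $L$ preserves the iterates, the error condition and the bounds to be proved. We therefore take $L=1$ in all proofs, and write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$.

\subsection{Paper organization}

Section~\ref{sec:one} proves the decrease inequality, deduces the one-step rate and checks its continuity. Section~\ref{sec:several} sums over the iterations to obtain Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} concludes.

\section{One step of relatively inexact gradient descent}\label{sec:one}

\subsection{A decrease inequality for all regimes}

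For real numbers $c$ and $r$, which will describe the center and radius of a ball, define
\begin{equation}\label{eq:Phi}
\Phi_{c,r}(z)=(1+z)(z^2+c-1)-(c^2-r^2)\,z .
\end{equation}

\begin{lemma}[Decrease inequality]\label{lem:ball}
Let $z\in(0,1)$, $r>0$ and $c\le1+z$ satisfy $\Phi_{c,r}(z)=0$. If $[h(1-\delta),h(1+\delta)]\subseteq[c-r,c+r]$, then one step of Algorithm~\ref{algo} on a convex $L$-smooth function gives
\begin{equation}\label{eq:decrease}
f(x_0)-f(x_1)\ge\frac{z^2+c-1}{2z(1-z)}\cdot\frac{\|\nabla f(x_1)\|^2}{L}.
\end{equation}
\end{lemma}

\begin{proof}
Let $s=x_0-x_1=hd_0$. The inclusion of intervals gives
\begin{equation}\label{eq:ball}
\|s-cg_0\|\le\bigl(h\delta+|h-c|\bigr)\|g_0\|\le r\|g_0\|.
\end{equation}
Adding \eqref{eq:int} for $(x_0,x_1)$ to $z$ times \eqref{eq:int} for $(x_1,x_0)$, we get
\[
(1-z)(f_0-f_1)\ge\langle g_1-zg_0,s\rangle+\tfrac{1+z}{2}\|g_1-g_0\|^2 .
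\]
Put $u=zg_0$ and $w=g_1-u$, so that $g_1-g_0=w-\frac{1-z}{z}u$. Multiply by $2z$, and bound the inner product by Cauchy--Schwarz and \eqref{eq:ball}:
\begin{align*}
2z(1-z)(f_0-f_1)
&\ge 2c\langle w,u\rangle-2r\|w\|\|u\|+z(1+z)\bigl\|w-\tfrac{1-z}{z}u\bigr\|^2\\
&=(z^2+c-1)\|w+u\|^2+A\|w\|^2-2r\|w\|\|u\|+B\|u\|^2 .
\end{align*}
In the equality, $\langle w,u\rangle$ has coefficient $2(z^2+c-1)$ on both sides, and matching the squared norms gives
\[
A=1+z-c,\qquad B=\frac{1-z^2}{z}-c .
\]
Now $zAB=(1+z)(1-z^2-c)+c^2z$, so the hypothesis $\Phi_{c,r}(z)=0$ says that $AB=r^2$. Since $A\ge0$ and $r>0$, both $A$ and $B$ are positive. The last three terms therefore add up to $(\sqrt A\|w\|-\sqrt B\|u\|)^2\ge0$. As $w+u=g_1$, this proves \eqref{eq:decrease}.
\end{proof}

The equation $\Phi_{c,r}(z)=0$ is easy to solve when $c+r=2-z$. In that case $c^2-r^2=(2-z)\bigl(2(c-1)+z\bigr)$, and \eqref{eq:Phi} becomes $(1-3z+2z^2)(c-1)-(1-2z)z^2$. Thus
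\begin{equation}\label{eq:factor}
c+r=2-z\quad\Longrightarrow\quad
\Phi_{c,r}(z)=(1-2z)\bigl[(1-z)(c-1)-z^2\bigr].
\end{equation}
The first factor will vanish in the left regime, and the second in the right regime.

\subsection{Convergence rate in the three regimes}

\begin{definition}[{\cite[Definition 2.2]{VG}}]\label{def:lambda}
We write $\tilde\lambda$ for the largest real root of
\[
P(\lambda)=\bigl[(\delta^2-1)h^2+2h\bigr]\lambda^3+\bigl[2(\delta^2-1)h^2+5h-4\bigr]\lambda^2+\bigl[(\delta^2-1)h^2+4h-4\bigr]\lambda+h-1 .
\]
\end{definition}

Collecting the terms in $h^2$ gives
\[
P(\lambda)=(2\lambda+1)\bigl(\lambda^2+(h-1)(1+\lambda)^2\bigr)-(1-\delta^2)h^2\lambda(1+\lambda)^2 .
\]
Hence, for $\lambda>0$ and $z=\lambda/(1+\lambda)$,
\begin{equation}\label{eq:change}
P(\lambda)=(1+\lambda)^3\,\Phi_{h,h\delta}(z),
\qquad
\frac{z^2+h-1}{2z(1-z)}=\frac{h\lambda^2+2(h-1)\lambda+h-1}{2\lambda}.
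\end{equation}

\begin{theorem}[One-step rate, {\cite[Theorem 2.3]{VG}}]\label{thm:one}
Let $f$ be convex and $L$-smooth, $\delta\in(0,1)$ and $h\in[0,\hmax]$. One step of Algorithm~\ref{algo} gives
\[
f(x_0)-f(x_1)\ge\frac{\rho(h,\delta)}{L}\|\nabla f(x_1)\|^2,
\]
with the nonnegative coefficient
\[
\rho(h,\delta)=
\left\{
\begin{array}{lll}
h(1-\delta) & \text{if } 0\le h<\hL & \text{(left regime)},\\[1ex]
\dfrac{h\tilde\lambda^2+2(h-1)\tilde\lambda+h-1}{2\tilde\lambda} & \text{if } \hL\le h\le\hR & \text{(intermediate regime)},\\[2.5ex]
\frac12\bigl[(1-h(1+\delta))^{-2}-1\bigr] & \text{if } \hR<h\le\hmax & \text{(right regime)}.
\end{array}
\right.
\]
\end{theorem}

\begin{proof}
Set $z_0=2-h(1+\delta)$. The threshold $\hR$ is the smaller root of the quadratic
\[
q(h)=z_0^2-(1-z_0)(h-1)=\delta(1+\delta)h^2-(3\delta+2)h+3 .
\]
Since $q(\hL)=\frac12(\frac32-\hL)>0$ and $q(\hmax)=1-\hmax<0$, we have $\hL<\hR<\hmax$, with $q\ge0$ on $[0,\hR]$ and $q<0$ on $(\hR,\hmax]$. For $h\in[\hL,\hmax)$, we also have
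\begin{equation}\label{eq:c0}
0<z_0\le\tfrac12,\qquad
c_0:=1+\frac{z_0^2}{1-z_0}\le1+z_0,\qquad
q(h)=(1-z_0)(c_0-h).
\end{equation}
We now choose $(z,c,r)$ in Lemma~\ref{lem:ball}.

\begin{description}
\item[Case 1: left regime.]
Take $z=\frac12$ and $[c-r,c+r]=[h(1-\delta),\frac32]$. The inclusion holds and $r>0$ because $h(1+\delta)<\frac32$. Also $c\le\frac32=1+z$, and $\Phi_{c,r}(z)=0$ by \eqref{eq:factor}. The coefficient in \eqref{eq:decrease} is $2c-\frac32=h(1-\delta)\ge0$.

\item[Case 2: right regime.]
For $h<\hmax$, take $z=z_0$, $c=c_0$ and $r=h(1+\delta)-c_0$. By \eqref{eq:c0} and $q(h)<0$, we have $c\le1+z$ and $c<h$. Hence $r>h\delta$ and $c-r<h(1-\delta)$, so the inclusion holds. Again $\Phi_{c,r}(z)=0$ by \eqref{eq:factor}. The coefficient in \eqref{eq:decrease} is
\[
\frac{z_0(2-z_0)}{2(1-z_0)^2}=\frac12\Bigl[\bigl(1-h(1+\delta)\bigr)^{-2}-1\Bigr]\ge0 .
\]
Letting $h\uparrow\hmax$ with $x_0$ and $d_0$ fixed covers the endpoint.

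\item[Case 3: intermediate regime.]
Take $c=h$ and $r=h\delta$, so that the two intervals coincide. By \eqref{eq:factor} and \eqref{eq:Phi},
\begin{equation}\label{eq:signs}
\Phi_{h,h\delta}(z_0)=-(1-2z_0)\,q(h)\le0,
\qquad
\Phi_{h,h\delta}(1)=h\bigl(2-(1-\delta^2)h\bigr)>0 .
\end{equation}
So $\Phi_{h,h\delta}$ has a root in $[z_0,1)$, and \eqref{eq:change} gives $\tilde\lambda\ge z_0/(1-z_0)$. It follows that $\tilde z=\tilde\lambda/(1+\tilde\lambda)$ is itself a root in $[z_0,1)$, and we take $z=\tilde z$. By \eqref{eq:c0} and $q(h)\ge0$, we have $c=h\le c_0\le1+\tilde z$, so the lemma applies. Its coefficient equals $\rho(h,\delta)$ by \eqref{eq:change}. It is positive because $(1+\tilde z)(\tilde z^2+h-1)=(1-\delta^2)h^2\tilde z>0$.\qedhere
\end{description}
\end{proof}

\begin{remark}
The proof explains the form of the outer rates. In Case~1 the interval is extended to the right, and the rate depends only on its left end $h(1-\delta)$. In Case~2 it is extended to the left, and the rate depends only on its right end $h(1+\delta)$. These enlargements lose nothing: the one-step bound is attained in the outer regimes \cite[Theorem~2.4]{VG}, as it is in the intermediate one \cite[Theorem~2.1]{Zhao}.
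\end{remark}

\subsection{Continuity of the rate}

This subsection is needed only for the last sentence of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:cont}
The function $\rho$ is continuous on $\{(h,\delta):0<\delta<1,\ 0\le h\le\hmax\}$.
\end{proposition}

\begin{proof}
The two outer formulas are continuous. In the intermediate regime, $h\le c_0$ and $0<z_0\le\frac12$ give, for $z>z_0$,
\[
\frac{d}{dz}\,\frac{\Phi_{h,h\delta}(z)}{z}=1+2z-\frac{h-1}{z^2}>1+2z_0-\frac{1}{1-z_0}=\frac{z_0(1-2z_0)}{1-z_0}\ge0 .
\]
Thus $\tilde z$ is the only root of $\Phi_{h,h\delta}$ in $[z_0,1]$. When the parameters converge within this regime, every cluster point of $\tilde z$ is a root of the limiting polynomial in the limiting interval. By uniqueness, $\tilde z$ is continuous in $(h,\delta)$, and so is $\rho$.

At $h=\hL$ and $h=\hR$, \eqref{eq:signs} gives $\Phi_{h,h\delta}(z_0)=0$, so $\tilde z=z_0$. The triple $(z,c,r)$ of Case~3 is then $(z_0,h,h\delta)$. The formulas of Case~1 give the same triple at $\hL$, and those of Case~2 give it at $\hR$. The expressions for $\rho$ therefore agree at both junctions.
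\end{proof}

\section{Generalization to several steps}\label{sec:several}

The passage to $N$ steps is the usual telescoping argument, as in \cite{VG}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\rho=\rho(h,\delta)\ge0$. Since $\nabla f(x_\ast)=0$, inequality \eqref{eq:int} gives $f_N-f(x_\ast)\ge\frac12\|g_N\|^2$. Adding the inequalities $f_{k-1}-f_k\ge\rho\|g_k\|^2$ from Theorem~\ref{thm:one}, we obtain
\[
f_0-f(x_\ast)\ge\rho\sum_{k=1}^N\|g_k\|^2+\tfrac12\|g_N\|^2\ge\bigl(N\rho+\tfrac12\bigr)\min_{1\le k\le N}\|g_k\|^2 .
\]
In each regime, $\tilde C_N(h,\delta)=1/(N\rho+\frac12)$. This proves the bound, and $\tilde C_N$ is continuous by Proposition~\ref{prop:cont}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The three regimes in the theorem of Vernimmen and Glineur are instances of one inequality, Lemma~\ref{lem:ball}, whose proof uses two interpolation inequalities and Cauchy--Schwarz. The thresholds between the regimes are the stepsizes at which the two factors in \eqref{eq:factor} vanish for the original ball.

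Apart from the final comparison with $x_\ast$, the argument relates only consecutive iterates. It recovers the bound of \cite{VG} exactly, but does not determine the exact worst case for $N\ge2$ and $h>\hL$. For exact gradients, the solution of that problem in \cite{RGP} also uses inequalities between non-consecutive iterates. It would be interesting to know whether these can be combined with an enlargement of the ball.

\end{document}
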